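\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\scal}[2]{\left\langle#1,#2\right\rangle}

\title{Gradient Estimates for Probability Constraints:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andrieu, Cohen and V\'azquez-Abad estimate the gradient of a probability
function by smoothing an indicator over a width $r$. Their main theorem gives
a bias in $\mathrm{O}(r^2)$ and a variance in $\mathrm{O}(1/r)$. The usual
proofs rest on a formula for the exact gradient, which requires an argument of
its own. We show that this argument can be omitted: the variance bound permits
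differentiation under the expectation, and the bias bound permits the passage
to the limit in $r$. The proof takes about a page. It assumes neither that the
probability function is differentiable nor that the sample derivatives are
dominated. The original statement leaves some integrability and uniformity
conditions implicit. We spell them out, and show by examples that it is false
without them.
\end{abstract}

\begin{description}
\item[Keywords.] Probability constraints, gradient estimation, mollifiers,
bias and variance
\end{description}

\section{Introduction}
\subsection{Probability Constraints and Their Gradients}
Suppose that a system fails when a quantity $\theta(u,\xi)$, depending on a
decision $u$ and a random input $\xi$, exceeds a threshold $\alpha$. A natural
way to limit the risk is to impose a lower bound on
\[
P(u)=\PP\big(\theta(u,\xi)\le\alpha\big).
\]
A stochastic gradient algorithm then needs to estimate $P'(u)$ from one sample
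of $\xi$. Differentiating the indicator of the event gives no information, so
the indicator is smoothed first.

Let $h$ be a bounded even probability density with bounded support, scaled so
that this support lies in $[-1,1]$. Write $X_u=\theta(u,\xi)$ and
$Y_u=\theta'_u(u,\xi)$. The Approximation by Convolution (AC) of \cite{ACV},
an instance of the mollifier technique \cite{ENW}, estimates $P(u)$ and $P'(u)$
by
\begin{equation}\label{eq-est}
p_r(u)=\int_{(X_u-\alpha)/r}^{+\infty}h(z)\,dz,
\qquad
g_r(u)=-\frac1r\,h\Big(\frac{X_u-\alpha}{r}\Big)\,Y_u .
\end{equation}
Theorem~2 of \cite{ACV} makes two assertions.
\begin{enumerate}
\item[(a)] If $X_u$ has a $C^2$ density whose first two derivatives are
integrable, then $p_r(u)$ has bias $\mathrm{O}(r^2)$ and variance
$\mathrm{O}(1)$.
\item[(b)] If $(X_u,Y_u)$ has a density $q_u(x,y)$ which is $C^2$ in $x$, these
two derivatives being integrable, then $g_r(u)$ has bias $\mathrm{O}(r^2)$ and
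variance $\mathrm{O}(1/r)$.
\end{enumerate}
(A density for $\xi$ is also assumed there; we shall not need it.) This is the
main theorem of that paper: the convergence and tuning of the AC algorithm are
deduced by inserting these orders into general results on stochastic
approximation.

\subsection{About this Paper}
We give a short and complete proof of this theorem, with all four orders and
for the same kernels. One qualification is needed. Assertion (b) does not say
in which sense the derivatives are integrable, and if this only means membership
of $L^1(dx\,dy)$ for each $u$, it is false. We prove it when the two integrals
that serve as constants in the original proof are bounded near $\alpha$, with
an $L^1$ bound that is locally uniform in $u$. Assertion (a) is proved under a
weaker assumption than the original one.

In \S\ref{sec-analysis} we state the assumptions and compare our approach with
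earlier ones. The counterexamples are in \S\ref{sec-diff}. The proof is in
\S\ref{sec-proof} and does not depend on them. Finally, \S\ref{sec-fd} treats
the companion result of \cite{ACV} on Finite Differences (FD).

\section{Analysis of the Problem}\label{sec-analysis}
\subsection{Setting and Assumptions}\label{sec-setting}
The question is local, so $u$ ranges over an open ball $U\subset\RR^n$. The
function $\theta$ is measurable in $\xi$ and, for almost every $\xi$,
differentiable on $U$. When the density $q_u$ of (b) exists, set
\[
a_u(x)=\int |y|^2\,q_u(x,y)\,dy,
\qquad
b_u(x)=\int |y|\,\big|\partial_x^2q_u(x,y)\big|\,dy .
\]
In \cite{ACV}, the first integral gives the coefficient of $1/r$ in the
variance. The second, without absolute values, gives the coefficient of $r^2$
in the bias (equation (23) there). Both are treated as finite. We make this
precise as follows.
\begin{description}
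\item[(A1)] There are an interval $I=[\alpha-\delta,\alpha+\delta]$, $\delta>0$,
and a constant $M$ such that $\int_I(a_v+b_v)\,dx\le M$ for all $v\in U$.
\item[(A2)] At the point $u$ under study, $a_u$ and $b_u$ are bounded near
$\alpha$.
\end{description}
For instance, both conditions hold on a small ball, by compactness, if
$\theta'_u$ is bounded and $q_u$, $\partial_x^2q_u$ are continuous in $(u,x,y)$.

\subsection{Review of Known Proofs}
Computing the moments of \eqref{eq-est} is a classical exercise in kernel
estimation; see \cite{Parzen} for densities, \cite{Azzalini} for distribution
functions, and \cite{PLW} for the use of the latter with probability
constraints. The real difficulty in (b) is to show that the limit of
$\EE g_r(u)$ is the gradient, that is,
\begin{equation}\label{eq-formula}
P'(u)=-\int y\,q_u(\alpha,y)\,dy .
\end{equation}

In \cite[Claim~3]{ACV}, the authors differentiate $\EE f(X_u)$ for a smooth
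test function $f$, integrate by parts, and let $f$ tend to an indicator. This
is offered as a sketch, and the last step is not justified. It can fail, as
\S\ref{sec-ex3} shows.

In \cite{Hong}, Hong establishes the conditional expectation form of
\eqref{eq-formula} as a separate theorem, by comparing the mixed partial
derivatives of $\EE(x-X_u)^+$. He assumes that $\theta(\cdot,\xi)$ has an
integrable Lipschitz constant, and that $\partial_u\PP(X_u\le x)$ exists and is
continuous. Kernel estimates are analyzed on this basis in \cite{HL}, and
extended in \cite{LH}. This is the simplest rigorous route we know. To obtain
(b) from it, one would still have to prove the differentiability that it
assumes. The simplified proofs of \cite{JF} concern different estimates, for
the derivatives of quantiles.

\subsection{Mathematical Approach}
We compute the two moments of $g_r$ first, and observe that they already imply
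\eqref{eq-formula}. Test functions, integration by parts and mixed derivatives
are no longer needed. Besides Taylor's formula and Fubini's theorem, we use
three textbook facts.
\begin{description}
\item[(F1)] A function which is differentiable at every point of $[0,1]$, with
an integrable derivative, satisfies the fundamental theorem of calculus
\cite[Theorem~7.21]{Rudin}. (If $\theta$ is $C^1$ in $u$, we need this only for
$C^1$ functions.)
\item[(F2)] If a sequence of random variables is bounded in $L^2$ and tends to
$0$ almost surely, then its expectations tend to $0$.
\item[(F3)] If differentiable functions on an open ball converge pointwise and
their gradients converge uniformly, then the limit is differentiable and its
gradient is the limit of the gradients \cite[(8.6.3)]{Dieudonne}.
\end{description}
None of these tools is new in this field. Uniform integrability, as in (F2), is
standard in perturbation analysis \cite{Glasserman}. Uniform convergence of
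smoothed gradients is proved under other assumptions in
\cite[Proposition~5.4]{WKO}, and reaching the indicator through smooth
functions is already the idea of \cite{ACV}. Our contribution is the remark
that the bounds which the theorem asks for are exactly the hypotheses of (F2)
and (F3).

\section{Structural Difficulties of the Statement}\label{sec-diff}
In the three examples below, $\alpha=0$, $u$ is scalar, $\xi=(\xi_1,\xi_2)$,
and $\varphi$ is the standard normal density. Each example satisfies, for every
$u$, the hypotheses of (a) and (b) with integrability understood in
$L^1(dx\,dy)$. In each, the conclusion of (b) fails at $u=0$. From now on, $Z$
is a random variable with density $h$, independent of $\xi$, and
$\sigma_h^2=\EE Z^2$.

\subsection{Lack of Moments}
Let $\theta=\xi_1+u\xi_2$, where $\xi$ has density $\varphi(x)\rho(y)$ with
$\rho(y)=\frac12(1+y^2)^{-3/2}$. Then $q_u(x,y)=\varphi(x-uy)\rho(y)$ and its
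marginal are smooth in $x$, with integrable derivatives. Since
$\EE\xi_2^2=+\infty$, the variance of $g_r(0)=-h(\xi_1/r)\xi_2/r$ is infinite.
Hence weights in $y$ are needed.

\subsection{Lack of a Bound at the Threshold}
Keep $\theta=\xi_1+u\xi_2$, and give $\xi$ the density
\[
q(x,y)=\varphi(x)\varphi(y)\big(1+\tanh(y)\,e^{-\lambda(y)^2x^2}\big),
\qquad \lambda(y)=e^{y^2/3}.
\]
For $j\le2$, one has
$\int|\partial_x^jq|\,dx\le C\lambda(y)\varphi(y)\le Ce^{-y^2/6}$. As
$q_u(x,y)=q(x-uy,y)$, the derivatives of $q_u$ are integrable and (A1) holds.
The density of $X_0$ is $\varphi$. For $u\ne0$ and $x$ in a compact set,
$|x-uy|\ge1$ when $|y|$ is large, so $|\partial_x^jq_u|\le C\varphi(y)$ there.
Thus $X_u$ also has a $C^2$ density, whose derivatives are integrable by
Fubini's theorem.

Put $m(x)=\int y\,q(x,y)\,dy$. Then $\EE g_r(0)=-\EE m(rZ)$ tends to $-m(0)$,
and
\[
\frac{\EE g_r(0)+m(0)}{r^2}
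=\varphi(0)\,\EE\int y\tanh(y)\,\varphi(y)\,
\frac{1-e^{-(\lambda(y)^2+1/2)r^2Z^2}}{r^2}\,dy .
\]
This tends to $+\infty$ by Fatou's lemma, because $\lambda^2\varphi$ grows like
$e^{y^2/6}$. The bias is not $\mathrm{O}(r^2)$, so (A2) cannot be omitted.

\subsection{Lack of Uniformity in the Decision}\label{sec-ex3}
Let $\xi$ be standard normal and $W_u=\xi_1+u\xi_2$. Choose a smooth compactly
supported $\psi$ with $\psi(1)=1$ and $|\psi'|\le1/2$. Set
\[
\theta(u,\xi)=T_u(W_u),\qquad T_u(w)=w-u\,\psi(w/u),\qquad T_0(w)=w .
\]
If $\xi_1\neq0$, then $\theta(u,\xi)=W_u$ for small $u$, so $\theta(\cdot,\xi)$
is $C^\infty$. For fixed $u\ne0$, the pair $(X_u,Y_u)$ is the image of the
Gaussian pair $(W_u,\xi_2)$ under the diffeomorphism
\[
(w,s)\mapsto\big(T_u(w),\ \partial_uT_u(w)+T_u'(w)\,s\big).
\]
Here $1/2\le T'_u\le3/2$, and $\partial_uT_u$ and $T_u'-1$ are smooth with
compact support. Hence $q_u$ is a Schwartz function, as is $q_0$, and (A2)
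holds at every $u$.

Since $T_u$ is increasing and $T_u(u)=0$, we have
$P(u)=\PP(W_u\le u)$, whence $P'(0)=\varphi(0)$. But $(X_0,Y_0)=(\xi_1,\xi_2)$,
so $\EE g_r(0)=0$ for every $r$. The bias does not even tend to $0$, although
$P$ is analytic. Thus the uniformity in (A1) cannot be omitted.

\section{Bias and Variance of the Estimates}
\subsection{Approximation by Convolution (AC)}
\subsubsection{General Theory}\label{sec-proof}
For a $C^2$ function $f$, Taylor's formula with integral remainder reads
\[
\frac{f(\alpha+t)+f(\alpha-t)}{2}-f(\alpha)
=\frac12\int\big(|t|-|s|\big)^+f''(\alpha+s)\,ds .
\]
Take $t=rZ$ and average. Since $Z$ is symmetric,
\begin{equation}\label{eq-taylor}
\EE f(\alpha+rZ)-f(\alpha)=r^2\int k(z)\,f''(\alpha+rz)\,dz,
\end{equation}
where $k(z)=\frac12\EE(|Z|-|z|)^+$. The function $k$ vanishes outside $[-1,1]$,
lies between $0$ and $1/2$, and has integral $\sigma_h^2/2$.

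\begin{theorem}\label{th-main}
\emph{(a)} If $X_u$ has a $C^1$ density, then $p_r(u)$ estimates $P(u)$ with a
bias in $\mathrm{O}(r^2)$ and a variance at most $1/4$.

\emph{(b)} Suppose that, for each $u\in U$, the pair $(X_u,Y_u)$ has a density
$q_u(x,y)$ which is $C^2$ in $x$, and that \emph{(A1)} holds. Then $P$ is
differentiable on $U$ and, for $u\in U$ and $0<r\le\delta$,
\begin{align}
\EE|g_r(u)|^2&=\frac1r\int h(z)^2\,a_u(\alpha+rz)\,dz,\label{eq-var}\\
\big|\EE g_r(u)-P'(u)\big|&\le r^2\int k(z)\,b_u(\alpha+rz)\,dz.\label{eq-bias}
\end{align}
In particular, under \emph{(A2)}, $g_r(u)$ estimates $P'(u)$ with a bias in
$\mathrm{O}(r^2)$ and a variance in $\mathrm{O}(1/r)$.
\end{theorem}

\begin{proof}
(a) By \eqref{eq-est}, $p_r(u)=\PP(X_u\le\alpha+rZ\mid\xi)$. It lies in
$[0,1]$, so its variance is at most $1/4$. If $F_u$ is the distribution
function of $X_u$, its mean is
\begin{equation}\label{eq-mean}
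P_r(u):=\EE p_r(u)=\EE F_u(\alpha+rZ).
\end{equation}
Since $P(u)=F_u(\alpha)$, \eqref{eq-taylor} with $f=F_u$ gives the bias.

\smallskip
(b) \emph{The two moments.} The substitution $x=\alpha+rz$ gives
\eqref{eq-var}. By (A1), its right-hand side is at most
$C_r=M\|h\|_\infty^2/r^2$ for every $u\in U$. Hence $g_r(u)$ is integrable, and
the same substitution gives
\[
\EE g_r(u)=-\int y\;\EE q_u(\alpha+rZ,y)\,dy .
\]
Apply \eqref{eq-taylor} to $f=q_u(\cdot,y)$, multiply by $y$ and integrate. The
remainder is absolutely integrable by (A1). Therefore
$\gamma(u)=-\int y\,q_u(\alpha,y)\,dy$ exists, and
\begin{equation}\label{eq-unif}
\big|\EE g_r(u)-\gamma(u)\big|\le r^2\int k(z)\,b_u(\alpha+rz)\,dz\le Mr/2 .
\end{equation}
It remains to see that $\gamma=P'$. Neither $\gamma$ nor $P$ depends on $h$, so
we may now take $h$ continuous. Then $g_r$ is the gradient of $p_r$.

\smallskip
\emph{The variance bound gives $P_r'=\EE g_r$.} Fix $r$ and $u$. For $v\in U$,
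the integral $\int_0^1|g_r(u+t(v-u))|^2\,dt$ has expectation at most $C_r$, and
so is almost surely finite. By (F1) and the Cauchy--Schwarz inequality,
$\EE|p_r(v)-p_r(u)|^2\le C_r|v-u|^2$. Thus
\[
\frac{p_r(v)-p_r(u)-\scal{g_r(u)}{v-u}}{|v-u|}
\]
is bounded in $L^2$. It tends to $0$ almost surely as $v\to u$, hence in
expectation by (F2). This says that $P_r'(u)=\EE g_r(u)$.

\smallskip
\emph{The bias bound gives $P'=\gamma$.} Let $r\to0$. Then $P_r\to P$ pointwise
by \eqref{eq-mean}, since each $F_u$ is continuous, and $P_r'\to\gamma$
uniformly on $U$ by \eqref{eq-unif}. By (F3), $P'=\gamma$, and \eqref{eq-unif}
becomes \eqref{eq-bias}.
\end{proof}

\begin{remark}
If $a_u\le A$ and $b_u\le B$ on $I$, the variance of $g_r(u)$ is at most
$A\|h\|_{L^2}^2/r$ and its bias is at most $B\sigma_h^2r^2/2$. This is the
dependence on $h$ which is used in \cite{ACV} to select a kernel.
\end{remark}

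\begin{remark}
Under (A1) alone, the integrals in \eqref{eq-var} and \eqref{eq-bias} stay
bounded as $r\to0$ whenever the threshold is a Lebesgue point of $a_u+b_u$. For
each $u$, both orders therefore hold at almost every threshold in $I$,
without (A2).
\end{remark}

\begin{remark}\label{rem-nojoint}
The joint density serves only to compute the two moments. Suppose instead that,
for each $u\in U$, $\PP(X_u=\alpha)=0$ and the measures
$\EE(|Y_u|^2;X_u\in dx)$ and $\EE(Y_u;X_u\in dx)$ have densities $a_u$ and
$m_u$ on $I$, with $m_u$ of class $C^2$. Put $b_u=|m_u''|$. Then
$\EE g_r(u)=-\EE m_u(\alpha+rZ)$, and \eqref{eq-taylor} gives \eqref{eq-unif}
with $\gamma(u)=-m_u(\alpha)$. The rest of the proof of (b) is unchanged.
\end{remark}

\subsubsection{Application to the Portfolio Example}
In the example of \cite[\S3.2]{ACV}, one may take $\alpha=0$ and
$\theta=1.15-1.2\,u_1-(1+\xi)u_2$. The scalar return $\xi$ has density
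$q(s)=\frac5{16}\big(1-(s-0.4)^2/9\big)^2$ on $[-2.6,3.4]$. The pair
$(X_u,Y_u)$ lies on a line and has no joint density, but
Remark~\ref{rem-nojoint} applies. For $u_2>0$,
\[
m_u(x)=-\frac{q(s)}{u_2}\,(1.2,\ 1+s),\qquad
a_u(x)=\frac{q(s)}{u_2}\,\big(1.44+(1+s)^2\big),
\]
where $s=(1.15-1.2\,u_1-x)/u_2-1$. These functions are smooth in $(u,x)$ near
the optimum $u=(0,\,0.50407)$ and $x=0$, so (A1) and (A2) hold. We obtain
$P'(u)=-m_u(0)\approx(0.621,\,1.181)$, the value reported in \cite{ACV}.

\subsection{Finite Differences (FD)}\label{sec-fd}
Let $e_j$ be the $j$-th coordinate vector. The second estimate of \cite{ACV} is
\[
d_c=\frac{\II\{\theta(u+ce_j,\xi)\le\alpha\}
-\II\{\theta(u-ce_j,\xi)\le\alpha\}}{2c}.
\]
The following is Theorem~6 of that paper; the cases $\ell=1$ and $\ell=2$ cover
its hypotheses (H3) and (H4). The proof given there passes from local volumes
to a probability. This requires a further condition, and we use the following.
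\begin{description}
\item[(A3)] There are $\eta>0$ and a compact set $S$, on which the density of
$\xi$ is bounded, such that $|X_u-\alpha|\le\eta$ almost surely implies
$\xi\in S$.
\end{description}

\begin{proposition}
If $P$ is $C^3$, then $d_c$ estimates $P'_{u_j}(u)$ with a bias in
$\mathrm{O}(c^2)$. Its variance is always at most $1/(4c^2)$.

Suppose that $|\theta'_{u_j}|\le K$ and that $\xi$ has a density satisfying
\emph{(A3)}. Let $\ell\in\{1,2\}$. If $\theta(u,\cdot)$ is $C^\ell$ and has, at
each solution of $\theta(u,\xi)=\alpha$, a nonzero derivative of some order
between $1$ and $\ell$, then the variance is in $\mathrm{O}(c^{1/\ell-2})$.
\end{proposition}

\begin{proof}
With $Z$ uniform on $[-1,1]$, one has $\EE d_c=\EE P'_{u_j}(u+cZe_j)$, and
\eqref{eq-taylor} gives the bias. Put $f=\theta(u,\cdot)-\alpha$. Clearly
$|d_c|\le1/(2c)$, and $d_c=0$ unless $|f(\xi)|\le Kc$. By (A3), it suffices to
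show that $S\cap\{|f|\le\varepsilon\}$ has volume
$\mathrm{O}(\varepsilon^{1/\ell})$.

We use the classical sublevel set argument (see \cite{CCW}). Cover $S$ by
finitely many balls, on each of which $|\partial_e^if|\ge\kappa>0$ for some
unit vector $e$ and some $0\le i\le\ell$. Balls with $i=0$ contribute nothing
when $\varepsilon<\kappa$. In the others, consider a chord parallel to $e$. If
$i=1$, the part of the chord where $|f|\le\varepsilon$ has length at most
$2\varepsilon/\kappa$. If $i=2$, the part where
$|\partial_ef|\le\sqrt\varepsilon$ is an interval of length at most
$2\sqrt\varepsilon/\kappa$. At most two intervals remain, and on each of them
the part where $|f|\le\varepsilon$ has length at most $2\sqrt\varepsilon$.
Fubini's theorem concludes.
\end{proof}

\begin{remark}
Neither boundedness nor compactness can be omitted from (A3). Let $\alpha=0$
and $\theta=V-u\sin\xi_2$, with $\xi_2$ uniform on $[-\pi,\pi]$. Suppose that
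$V$ is independent of $\xi_2$, symmetric and atomless, and that
$\PP(|V|\le\varepsilon)\ge\varepsilon^{1/3}$ for $\varepsilon\le1$. Then
$P\equiv1/2$, and the variance at $u=0$ is $\PP(|V|<c|\sin\xi_2|)/(4c^2)$,
which is at least a constant times $c^{-5/3}$. One may take $V=\xi_1$ with the
unbounded density $|x|^{-2/3}/6$ on $[-1,1]$. One may also take
$V=\xi_1e^{-3\xi_3}$, with $\xi_1$ uniform on $[-1,1]$ and $\xi_3$ an
independent standard exponential variable. In both cases
$\partial\theta/\partial\xi_1$ never vanishes.
\end{remark}

\section{Conclusions}
The bias and variance of the AC estimates follow from one change of variable
and the identity \eqref{eq-taylor}. The same two bounds show that $P$ is
differentiable and yield \eqref{eq-formula}, so this formula needs no separate
proof. The examples of \S\ref{sec-diff} show that smoothness of the densities
at each fixed decision is not enough. For algorithms, the relevant case is that
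of bounds on $a_u$ and $b_u$ which hold uniformly over the region visited by
the iterates. Then \eqref{eq-var} and \eqref{eq-bias} are uniform as well,
which is the form in which they are used in \cite[\S5]{ACV}.

\end{document}
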